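# Exact Prediction Error and Optimality of the Forward Iterative Regression and Shrinkage Technique

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hwang *et al.* (2009) reported that their penalized forward selection procedure, FIRST, gives sparser models than the lasso at no cost in prediction. We explain this by finding the limiting prediction error of FIRST for Gaussian designs with $p/n\to\infty$ and general coefficient profiles, including those for which consistency fails. With a stopping rule that uses neither the noise level nor the sparsity, FIRST asymptotically attains the ideal trade-off between error and model size. No least squares estimator with a symmetric convex penalty predicts better, even if an oracle chooses the penalty. For some signals FIRST is consistent while all these estimators are hardly better than zero. The limiting error of FIRST is also a lower bound for all low-degree polynomial estimators.

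**Keywords:** Convex penalty; Forward selection; High dimension; Low-degree polynomials; Prediction consistency; Variable selection

## 1 Introduction and Main Results

When predictors far outnumber observations, a linear model is usually fitted in one of two ways. One can add a convex penalty to the sum of squares, as in the lasso [Tibshirani (1996)], or one can enter predictors one at a time. Forward procedures that never refit are especially cheap, but their guarantees have been weaker than those of the lasso. They are consistent [Bühlmann (2006)], the rates obtained under sparse eigenvalue conditions are slower than the lasso rate [Luo *et al.* (2016)], and their worst case approximation rate is suboptimal [Klusowski and Siegel (2023)].

The forward iterative regression and shrinkage technique (FIRST) of Hwang *et al.* (2009) is a procedure of this kind, in which each step is a one-dimensional lasso fit to the residual. In experiments it selected fewer variables than the lasso and predicted at least as well. Luo and Ghosal (2015) studied its prediction consistency for fixed designs when the coefficients have $\ell_1$-norm $o(\sqrt{n/\log p})$. The lasso is also consistent in that range, so the observed advantage was left unexplained. Here we take a Gaussian design and a larger class of signals. We determine where consistency ends, what the error is beyond that point, and how competing methods compare.

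Consider the model $Y=X\beta^0+\varepsilon$. The $n\times p$ matrix $X$ has independent $N(0,1)$ entries and columns $X_1,\dots,X_p$. The error $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, and $\sigma>0$ is fixed. Write $\|\cdot\|$ for the Euclidean norm, $\langle u,v\rangle_n=u^Tv/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. The excess prediction error of a vector $b$ at a new observation is $\|b-\beta^0\|^2$. We assume that

$$p/n\to\infty,\qquad \log p=o(n), \tag{1}$$

and that the nonrandom vector $\beta^0=\beta^0_n$ satisfies

$$\|\beta^0\|_1=o(\sqrt n), \tag{2}$$

$$\|\beta^0\|\le C<\infty\quad\text{for all } n. \tag{3}$$

Put $L=\log(p/n)$ and $t=\sqrt{2L/n}$.

We now recall FIRST. Let $\psi_j=X_j/\|X_j\|_n$, and let $\lambda=\lambda_n\ge0$ be nonrandom. Starting from $r_0=Y$, for $k=0,1,\dots$,

(i) compute $c_k=\max_j|\langle r_k,\psi_j\rangle_n|$, and let $j_k$ be the smallest maximizing index;

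(ii) shrink it to $d_k=(c_k-\lambda/2)_+$;

(iii) set $r_{k+1}=r_k-d_k\,\mathrm{sign}(\langle r_k,\psi_{j_k}\rangle_n)\psi_{j_k}$.

Let $b^k$ be the accumulated coefficient vector, so that $r_k=Y-Xb^k$, and let $a_k=\|r_k\|_n^2$. The improvement at step $k$ is

$$a_k-a_{k+1}=(c_k^2-\lambda^2/4)_+\ge c_kd_k. \tag{4}$$

FIRST stops when the improvement falls below a threshold $\eta$. For a constant $\gamma>1$ we use

$$K=\min\{k: a_k-a_{k+1}<\gamma^2t^2a_k\},\qquad \hat\beta=b^K,\qquad \eta=\gamma^2t^2a_K. \tag{5}$$

Since $a_k$ is nonincreasing, this is the usual rule with a data-driven $\eta$. The proof shows that $K<\infty$ with probability tending to one.

Let $T(u)=\sum_j(\beta_j^0)^2\,1\{|\beta_j^0|\le u\}$. For $\gamma>0$, let $R_n(\gamma)$ be the largest solution of

$$R=T\big(\gamma t\sqrt{\sigma^2+R}\big). \tag{6}$$

It is reached by iterating the right side from $R=\|\beta^0\|^2$. By monotonicity, it is at least as large as any $R\ge0$ for which (6) holds with "$\le$".

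**Theorem 1.** *Assume (1), (2) and (3).*

*(a) For every $\gamma>1$, the estimator (5) satisfies*

$$\|\hat\beta-\beta^0\|^2+\eta K\le\sum_{j=1}^p\min\{(\beta_j^0)^2,\ \eta+\lambda^2/4\}+o_P(1), \tag{7}$$

*and $\|X(\hat\beta-\beta^0)\|_n^2=\|\hat\beta-\beta^0\|^2+o_P(1)$. If $\lambda=o(t)$, then for every $\gamma'>\gamma$,*

$$\|\hat\beta-\beta^0\|^2\le R_n(\gamma')+o_P(1),$$

*and only $o_P(t^{-2})$ of the selected variables have $|\beta_j^0|\le\sigma t$.*

*(b) For every sequence $\lambda_n\ge0$ and every $0<\gamma<1$,*

$$\inf_{k\ge0}\|b^k-\beta^0\|^2\ge R_n(\gamma)-o_P(1).$$

Thus FIRST is prediction consistent with suitable tuning if $R_n(\gamma)\to0$ for some $\gamma>1$. No choice of $\lambda_n$ and stopping rule makes it consistent unless $R_n(\gamma)\to0$ for all $\gamma<1$. If $R_n$ converges to a function $R$ that is continuous at 1, then $\lambda=o(t)$ and a slowly decreasing $\gamma\downarrow1$ give the limiting error $R(1)$.

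For $\lambda=o(t)$, the right side of (7) is $\min_b\{\|b-\beta^0\|^2+\eta\|b\|_0\}+o_P(1)$, while $\|\hat\beta\|_0\le K$. Hence no vector is as accurate as $\hat\beta$ and sparser by a fixed multiple of $t^{-2}$, which is the natural scale of model size here.

Next we compare FIRST with convex penalization. Call $\rho:\mathbb R^p\to[0,\infty]$ a *symmetric convex penalty* if it is convex, invariant under permutations and sign changes of coordinates, and zero exactly at the origin. The lasso, ridge, elastic net and SLOPE penalties are examples. Let $\mathcal M$ be the set of all vectors that minimize $\|Y-Xb\|_n^2+\rho(b)$ for some such $\rho$. Let $\bar R_n$ be the unique solution of

$$R=\Phi(R),\qquad \Phi(R)=\sum_{j=1}^p\min\{(\beta_j^0)^2,\ t^2(\sigma^2+R)\}. \tag{8}$$

**Theorem 2.** *Under (1), (2) and (3),*

$$\inf_{b\in\mathcal M}\|b-\beta^0\|^2\ge\bar R_n-o_P(1).$$

*Moreover, let $\gamma\ge1$, and let $s_n(\gamma)$ be the number of $j$ with $|\beta_j^0|>\gamma t\sqrt{\sigma^2+R_n(\gamma)}$. Then*

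$$\bar R_n\ge R_n(\gamma)+\sigma^2t^2s_n(\gamma)-C'(\gamma^2-1), \tag{9}$$

*where $C'$ depends only on $\sigma$ and $C$.*

The infimum allows the penalty to depend on both the data and $\beta^0$. So, as $\gamma\downarrow1$, FIRST is asymptotically at least as accurate as all these estimators for every signal. It is strictly more accurate whenever $s_n(\gamma)$ is of order $t^{-2}$ for some $\gamma>1$.

For example, let $\beta^0$ have about $\alpha t^{-2}$ nonzero entries of equal magnitude, with $\|\beta^0\|^2=P$ and $0<\alpha<P/(P+\sigma^2)$. Then FIRST is consistent for $\gamma$ close to 1, whereas $\bar R_n\to\sigma^2\alpha/(1-\alpha)$. As $\alpha$ approaches $P/(P+\sigma^2)$, this limit approaches $P$, the error of the zero vector.

Exhaustive search can do better than (6) [Reeves *et al.* (2019)], so a broader optimality statement must restrict computation. We use the standard class of low-degree polynomials [Schramm and Wein (2022)]. Let $\mathcal F_D$ consist of the estimators whose coordinates are polynomials of degree at most $D$ in the entries of $X$, with coefficients that are arbitrary measurable functions of $Y$.

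**Theorem 3.** *Assume (1) and (3), that $\log p\le n^{1/3}$, and that $\beta^0$ has at most $n$ nonzero entries. Let the true coefficient vector $\beta$ be a uniformly random permutation of $\beta^0$. For every $0<\gamma<1$ there is $c>0$ such that, for $D\le\min(p/n,n)^c$,*

$$\inf_{f\in\mathcal F_D}E\|f(X,Y)-\beta\|^2\ge R_n(\gamma)-o(1).$$

These estimators may use $\sigma$ and the whole list of coefficient values, and FIRST matches the bound without either. Theorem 3 is not a lower bound for all polynomial time algorithms. All three theorems concern independent Gaussian predictors.

For orthogonal matching pursuit, which refits at every step, Tropp and Gilbert (2007) and Fletcher and Rangan (2012) proved exact support recovery with $n$ of order $s\log p$, where $s$ is the sparsity. They used the independence of unselected columns, and the latter paper used a Brownian motion. We borrow both ideas, but must handle a path that has no orthogonality, revisits variables and makes false selections.

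Equations of the type (6) arise in successive decoding [Joseph and Barron (2014)] and in message passing with a known prior [Takeuchi (2024)]. Celentano and Montanari (2022) separated convex penalties from Bayesian message passing when $p$ is proportional to $n$. For equal coefficients, a computational barrier at $n$ of order $s\log p$ was suggested by Gamarnik and Zadik (2022), and Bandeira *et al.* (2022) proved low-degree bounds for the related testing problem. Theorem 3 gives the value of the error for a general profile. Its proof builds on the cumulant inequality of Schramm and Wein (2022); conditioning on side information in such arguments also appears in Li (2026).

## 2 Proofs of the Results

Until the proof of Theorem 3, write $\beta$ for $\beta^0$. The letter $C$ denotes constants independent of $n$. The vector $b_S$ agrees with $b$ on $S$ and is zero elsewhere. We use Gaussian concentration, the Sudakov–Fernique inequality and the usual bounds on Gaussian singular values; see Vershynin (2018). In each proof we work on an event of probability tending to one, on which the $o(1)$ terms are nonrandom and uniform.

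Note that $t\to0$ and $n^{-1/2}=o(t)$. Put

$$F(b)=(\sigma^2+\|b-\beta\|^2)^{1/2},\qquad A=\{j:|\beta_j|>n^{-1/2}\}.$$

By (2),

$$|A|\le\sqrt n\|\beta\|_1=o(n),\qquad \|\beta_{A^c}\|^2\le\|\beta\|_1/\sqrt n=o(1). \tag{10}$$

The matrix $\Gamma=[X,\varepsilon/\sigma]$ is standard Gaussian, and $Y-Xb=\Gamma(\beta-b,\sigma)$. Let $E_S\subset\mathbb R^{p+1}$ be spanned by $(\beta,0)$, the last coordinate vector, and the coordinate vectors indexed by $A\cup S$. There are $e^{o(n)}$ sets $S$ with $|S|\le n/L^2$, and each corresponding $E_S$ has dimension $o(n)$.

On a fixed $d$-dimensional subspace, the singular values of $\Gamma$ lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$. A union bound therefore gives

$$|\langle\Gamma x,\Gamma x'\rangle_n-x^Tx'|\le o(1)\|x\|\|x'\|\quad\text{for all }x,x'\in E_S,\ |S|\le n/L^2. \tag{11}$$

Similarly, $\max_j|\|X_j\|_n-1|=o(1)$. In particular $a_0=\sigma^2+\|\beta\|^2+o(1)\le\bar v$ for a constant $\bar v$.

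The first lemma holds for every design and response. The device of passing through a step with small correlation comes from Jones (1987).

**Lemma 1.** *For all $k\le l$, $\|r_k-r_l\|_n^2\le4(a_k-a_l)$.*

*Proof.* Choose $m\in\{k,\dots,l\}$ minimizing $c_m$. By (4),

$$|\langle r_m,r_k-r_m\rangle_n|\le c_m\sum_{k\le i<m}d_i\le a_k-a_m.$$

Likewise $|\langle r_m,r_l-r_m\rangle_n|\le a_m-a_l$. Now use the identity

$$\|r_i-r_m\|_n^2=a_i-a_m-2\langle r_m,r_i-r_m\rangle_n.$$

It gives $\|r_k-r_m\|_n^2\le3(a_k-a_m)$ and $\|r_l-r_m\|_n^2\le a_m-a_l$. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

Let $k(j)$ be the first $k$ with $j_k=j$, or infinity if there is none. Put $Z_j=X_j-\beta_j\varepsilon/\sigma^2$ and $\kappa_k=\langle\varepsilon,r_k\rangle_n/\sigma^2$, so that

$$\langle X_j,r_k\rangle_n=\kappa_k\beta_j+\langle Z_j,r_k\rangle_n. \tag{12}$$

Define $w_j(v)=\sup\{|\langle Z_j,r_k\rangle_n|:k\le k(j),\ a_k\le v\}$, an empty supremum being zero.

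**Lemma 2.** *For all $j$ and all $v,x>0$,*

$$P\Big(w_j(v)>(2+x)\sqrt{v(1+\beta_j^2/\sigma^2)/n}\Big)\le2e^{-x^2/2}.$$

*Proof.* The vector $Z_j$ is uncorrelated with $Y$ and with the columns other than $X_j$, and hence is independent of them. Also $G=Z_j/\sqrt{1+\beta_j^2/\sigma^2}$ is standard normal.

Run FIRST on the same response $Y$ with column $j$ deleted, obtaining residuals $r_k'$ and losses $a_k'$. This run is independent of $G$, and $r_k'=r_k$ for $k\le k(j)$. Condition on it.

Consider the Gaussian variables $\sqrt n\langle G,r_k'\rangle_n$ with $a_k'\le v$. Attach the time $a_k'$ to each, and add the zero variable at time 0. By Lemma 1, their increments have variance at most that of the increments of $2B$, where $B$ is a standard Brownian motion. By the Sudakov–Fernique inequality, their expected supremum is at most $2E\sup_{[0,v]}B\le2\sqrt v$. The supremum is a $\sqrt v$-Lipschitz function of $G$. Gaussian concentration, applied to $G$ and $-G$, gives the claim. ∎

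Write $w_j=w_j(\bar v)$. Lemma 2 gives $Ew_j^2\le C/n$. By (2), (3), (10) and Markov's inequality, we may assume

$$\sum_{j\in A}w_j^2=o(1),\qquad \sum_j|\beta_j|w_j=o(1),\qquad t^{-2}\sum_j\beta_j^2w_j^2=o(1). \tag{13}$$

We also need two estimates that hold for all vectors simultaneously. Let $q=|A^c|$. For a vector $v$, let $v_1^*\ge\dots\ge v_q^*$ be the ordered absolute values of its coordinates in $A^c$. Let $\nu_i=EG_i^*$ for a standard normal vector $G$. Define

$$\omega_i=t\ \ (i\le n),\qquad \omega_i=\nu_i/\sqrt n\ \ (i>n),\qquad \omega(v)=\sum_{i\le q}\omega_iv_i^*.$$

**Lemma 3.** *With probability tending to one, the following hold for all $u$ with $\|u\|_n=1$ and all $b\in\mathbb R^p$, where $g=X^Tu/n$:*

$$g_n^*\ge(1-o(1))t,\qquad \sum_{i\le q}g_i^*b_i^*\ge(1-o(1))\,\omega(b), \tag{14}$$

$$\|Y-Xb\|_n+\omega(b)\ge(1-o(1))F(b). \tag{15}$$

*Proof.* We first show that

$$\sum_{i\le q}\mathrm{Var}(G_i^*)=o(n),\qquad \sum_{i\le2n}(\nu_i-\sqrt{2L})^2=o(n). \tag{16}$$

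The hazard rate of $|G_1|$ is bounded below, so $|G_1|$ is an increasing Lipschitz function of a standard exponential variable. The $i$th largest of $q$ independent exponentials has variance $\sum_{l=i}^ql^{-2}$. Hence $\mathrm{Var}(G_i^*)\le C/i$, and the first sum is $O(\log p)$.

By Jensen's inequality,

$$\sum_i(\nu_i-\sqrt{2L})_+^2\le qE(|G_1|-\sqrt{2L})_+^2=o(pe^{-L})=o(n).$$

For each $\delta>0$ we have $qP(|G_1|>\sqrt{2L}-\delta)/n\to\infty$. Thus $G_{2n}^*>\sqrt{2L}-\delta$ with probability tending to one. Its variance tends to zero, so $\nu_{2n}\ge\sqrt{2L}-o(1)$. This proves (16).

We use two standard consequences of the comparison theorems of Gordon (1985). Let $H$ be a standard Gaussian matrix with $n$ rows.

- If $N$ is a norm with $N\le\ell\|\cdot\|$, then the minimum and maximum of $N(H^Tx)$ over unit vectors $x$ have expectations within $\ell\sqrt n$ of $EN(G)$.
- If $\phi\ge0$ is a function on a set of unit vectors, then $E\inf_x\{\|Hx\|+\phi(x)\}\ge\sqrt{n-1}-E\sup_x\{G^Tx-\phi(x)\}$.

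Apply the first statement to the sum of the $j$ largest absolute coordinates, for which $\ell=\sqrt j$. By concentration, with probability at least $1-2pe^{-n/2}$,

$$\Big|\sum_{i\le j}g_i^*-n^{-1/2}\sum_{i\le j}\nu_i\Big|\le2\sqrt j\quad\text{for all }u\text{ and }j\le q.$$

The standard bound $\sum_{i\le j}\nu_i\ge C^{-1}j\sqrt{\log(eq/j)}$ shows that the relative error is $O(L^{-1/2})$, uniformly for $j\ge n$. Taking $j=n$ and $j=2n$ and using (16),

$$g_n^*\ge n^{-1}\sum_{n<i\le2n}g_i^*=(1+o(1))t.$$

It follows that $\sum_{i\le j}g_i^*\ge(1-o(1))\sum_{i\le j}\omega_i$ for every $j\le q$. Summation by parts gives (14).

For (15), apply the second statement to $\Gamma$, with $x=(\beta-b,\sigma)/F(b)$ and $\phi(x)=\sqrt n\,\omega(b)/F(b)$. The vector $F(b)x$ is the difference of $(\beta-b_A,\sigma)\in E_\emptyset$ and $(b_{A^c},0)$. Both have norm at most $CF(b)$. If $\Pi$ is the projection on $E_\emptyset$, then

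$$G^Tx-\phi(x)\le C\|\Pi G\|+C\Big\{\sum_{i\le q}(G_i^*-\sqrt n\,\omega_i)^2\Big\}^{1/2}.$$

By (10) and (16), the right side has mean $o(\sqrt n)$. The infimum of $\|\Gamma x\|+\phi(x)$ is 1-Lipschitz in $\Gamma$, so it is at least $(1-o(1))\sqrt n$ with probability tending to one. This is (15). ∎

**Proof of Theorem 1(a).** Fix $1<\gamma_1<\gamma$. Let $S$ be the set of $j\notin A$ such that

$$|\langle Z_j,r_k\rangle_n|\ge\gamma_1t\sqrt{a_k}\quad\text{for some }k\le k(j)\text{ with }\sigma^2/2\le a_k\le\bar v.$$

Cover $[\sigma^2/2,\bar v]$ by finitely many intervals $[v/\gamma_1,v]$. If $j\in S$, then $w_j(v)\ge t\sqrt{\gamma_1v}$ for one of these values of $v$. By Lemma 2,

$$E|S|\le Cpe^{-(\gamma_1-o(1))L}=Cne^{-(\gamma_1-1-o(1))L}.$$

We may therefore assume that $|S|\le n/L^2$.

We show by induction that $j_k\in A\cup S$ for all $k<K$. Suppose that $k\le K$ and that all earlier selections lie in $A\cup S$. Then (11) and $a_k\le\bar v$ give

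$$a_k=F(b^k)^2+o(1)\ge\sigma^2/2,\qquad \kappa_k=1+o(1). \tag{17}$$

If $k<K$, then $c_k\ge\gamma t\sqrt{a_k}$ by (4) and (5). If also $j=j_k$ is a new variable outside $A$, then (12) gives

$$|\langle Z_j,r_k\rangle_n|\ge(1-o(1))\gamma t\sqrt{a_k}-2n^{-1/2}\ge\gamma_1t\sqrt{a_k}.$$

Thus $j\in S$, which completes the induction. Each step before $K$ lowers the loss by at least $t^2\sigma^2/2$, so $K$ is finite and (17) holds for all $k\le K$. The assertion about $\|X(\hat\beta-\beta)\|_n^2$ follows from (11).

Put $\tau^2=\eta+\lambda^2/4$. Then $c_k\ge\tau$ for $k<K$, and $c_K<\tau$. For $j\in A$, let $x_j=|\langle\psi_j,r_k\rangle_n|$ at $k=\min\{k(j),K\}$. By (12) and (17),

$$\big|x_j-|\beta_j|\big|\le o(1)|\beta_j|+2w_j.$$

Hence $\sum_{j\in A}|x_j^2-\beta_j^2|=o(1)$ by (13). If $k(j)<K$, then $x_j=c_{k(j)}$, and otherwise $x_j<\tau$. Different variables enter at different steps, so

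$$\begin{aligned}
a_K+\eta K&=a_0-\sum_{k<K}(c_k^2-\tau^2)\le a_0-\sum_{j\in A}(x_j^2-\tau^2)_+\\
&=\sigma^2+\sum_{j}\min(\beta_j^2,\tau^2)+o(1).
\end{aligned}$$

Together with (17), this proves (7).

Now let $\lambda=o(t)$, so that $\tau^2/\eta\to1$. Let $\hat S$ be the selected set, and put

$$e_j=(\hat\beta_j-\beta_j)^2+\eta1\{j\in\hat S\}-\min(\beta_j^2,\eta)\ge0.$$

By (7), $\sum_je_j=o(1)$. A selected variable with $|\beta_j|\le\sigma t$ has

$$e_j\ge\eta-\sigma^2t^2\ge(\gamma^2-1-o(1))\sigma^2t^2,$$

so there are $o(t^{-2})$ such variables.

Fix $1<\theta<\gamma'/\gamma$. For $j\in\hat S$ we have $(\hat\beta_j-\beta_j)^2\le e_j$. For $j\notin\hat S$ with $|\beta_j|>\theta\sqrt\eta$ we have $\beta_j^2\le e_j/(1-\theta^{-2})$. Therefore

$$\|\hat\beta-\beta\|^2\le x+o(1),\qquad x=T(\theta\sqrt\eta).$$

By (17), $\eta\le\gamma^2t^2(\sigma^2+x+o(1))$, so $\theta\sqrt\eta\le\gamma't\sqrt{\sigma^2+x}$ for large $n$. Thus $x\le T(\gamma't\sqrt{\sigma^2+x})$, which implies $x\le R_n(\gamma')$. ∎

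**Proof of Theorem 1(b).** Put $R=R_n(\gamma)$, $V=\sigma^2+R$ and $\mu=\gamma t\sqrt V$, so that $T(\mu)=R$. Fix $\delta>0$, and let

$$U=\{j\in A:|\beta_j|\le\mu,\ w_j\le(1-\gamma)\delta t/2\}.$$

By (10) and (13), $\|\beta_U\|^2=R-o(1)$. By (14),

$$c_k\ge(1-o(1))t\sqrt{a_k}\quad\text{for all }k. \tag{18}$$

We claim that no member of $U$ is selected while $a_k\ge\delta^2$. Suppose otherwise, and let $k$ be the first step with $j_k\in U$. Then $a_k\ge\delta^2$, and $k\le k(j)$ for all $j\in U$. By (12) and (13),

$$\langle\varepsilon+X\beta_U,r_k\rangle_n=\kappa_k(\sigma^2+\|\beta_U\|^2)+o(1).$$

Since $U\subset A$, (11) gives $\|\varepsilon+X\beta_U\|_n^2=V+o(1)$. The Cauchy–Schwarz inequality then yields $|\kappa_k|\le\sqrt{a_k/V}+o(1)$. Consequently

$$c_k\le(1+o(1))(|\kappa_k|\mu+w_{j_k})\le\Big(\frac{1+\gamma}2+o(1)\Big)t\sqrt{a_k},$$

which contradicts (18).

By (4) and (18), the remaining steps have total length

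$$\sum_{k:\,a_k<\delta^2}d_k\le\frac{2+o(1)}t\sum_{k:\,a_k<\delta^2}(\sqrt{a_k}-\sqrt{a_{k+1}})\le\frac{(2+o(1))\delta}t.$$

Thus $\|b_U^k\|_1\le3\delta/t$ for every $k$, and

$$\|b^k-\beta\|^2\ge\|\beta_U\|^2-2\mu\|b_U^k\|_1\ge R-6\delta\sqrt V-o(1).$$

Since $\delta$ is arbitrary, the result follows. ∎

**Proof of Theorem 2.** The function $\Phi$ is continuous, bounded and nondecreasing, so (8) has a solution $\bar R_n$. Also $\Phi(x)/(\sigma^2+x)$ is nonincreasing. Comparing it with its value at $\bar R_n$ shows that, for $x\ge0$, $\Phi(x)-x$ has the sign of $\bar R_n-x$, and

$$|\Phi(x)-x|\ge\frac{\sigma^2|\bar R_n-x|}{\sigma^2+\bar R_n}. \tag{19}$$

In particular the solution is unique.

Let $b\in\mathcal M$, with penalty $\rho$. Since $\bar R_n\le\|\beta\|^2$, we may assume $\|b-\beta\|\le\|\beta\|$. Then $\|b\|$ and $F=F(b)$ are bounded.

The residual $r=Y-Xb$ is nonzero. Otherwise $b\ne0$, and the objective at $(1-\delta)b$ would be at most $\delta^2\|Y\|_n^2+(1-\delta)\rho(b)$, which is less than $\rho(b)$ for small $\delta$. Put $u=r/\|r\|_n$ and $g=X^Tu/n$.

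If $b'$ is a signed permutation of $b$, then $\rho\le\rho(b)$ on the segment from $b$ to $b'$. Optimality of $b$ therefore gives $g^Tb'\le g^Tb$. It follows that

$$g^Tb_{A^c}=\sum_{i\le q}g_i^*b_i^*,\qquad\text{and}\qquad |g_j|<|g_i|\ \Longrightarrow\ |b_j|\le|b_i|. \tag{20}$$

Let $y=Y-Xb_A=r+Xb_{A^c}$. By (20), (14) and (15),

$$\langle u,y\rangle_n=\|r\|_n+g^Tb_{A^c}\ge(1-o(1))\{\|r\|_n+\omega(b)\}\ge F-o(1).$$

On the other hand, (10) and (11) give $\|y\|_n=F(b_A)+o(1)\le F+o(1)$. Expanding the square, we obtain $\|Fu-y\|_n=o(1)$. Taking inner products with the columns in $A$ and using (11) again,

$$\|Fg_A-(\beta-b)_A\|=o(1). \tag{21}$$

Fix $0<\gamma_0<1$, and let $A_1=\{j\in A:|g_j|\ge\gamma_0t\}$. For $j\in A\setminus A_1$, (14) provides $n$ indices $i$ with $|g_i|>|g_j|$. By (20), $|b_j|\le\|b\|/\sqrt n$. Since $|A|=o(n)$, we get $\|b_{A\setminus A_1}\|=o(1)$. With $x=\|b-\beta\|^2$, (21) and (10) now give

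$$x\ge\gamma_0^2t^2F^2|A_1|+\sum_{j\in A\setminus A_1}\beta_j^2-o(1)\ge\gamma_0^2\Phi(x)-o(1).$$

By (19), $x\ge\bar R_n-C(1-\gamma_0^2)-o(1)$, uniformly in $b$. Letting $\gamma_0\uparrow1$ proves the first assertion.

For (9), put $R=R_n(\gamma)$. Splitting the sum in (8) at the threshold in (6) gives $\Phi(R)\ge\gamma^{-2}R+\sigma^2t^2s_n(\gamma)$. Hence

$$\Phi(R)-R\ge\sigma^2t^2s_n(\gamma)-(\gamma^2-1)R.$$

If $R\le\bar R_n$, then $\bar R_n\ge\Phi(R)$ and (9) follows. If $R>\bar R_n$, then (19) gives $\bar R_n-R\ge(1+\bar R_n/\sigma^2)\{\Phi(R)-R\}$, and (9) follows again. ∎

**Proof of Theorem 3.** Again put $R=R_n(\gamma)$, $V=\sigma^2+R$ and $\mu=\gamma t\sqrt V$. We may assume $R>0$. Let $N=\lfloor p/n\rfloor$, $M=\min(p/n,n)$ and $\Lambda=M^c$, where $c$ is chosen at the end. We condition on additional information and bound the conditional error from below.

*Step 1: removing the large coefficients.* Generate $\beta$ by giving each nonzero entry of $\beta^0$ its own block of $N$ positions. The blocks are disjoint and chosen uniformly at random, and each entry is placed uniformly within its block.

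Let $\mu_1,\dots,\mu_s$ be the nonzero entries of magnitude at most $\mu$. Denote their blocks by $B_1,\dots,B_s$ and their positions by $J_1,\dots,J_s$. Condition on all blocks, the positions of the larger entries, and all columns outside $B_1\cup\dots\cup B_s$. Subtract the known part of the response. Keeping the same letters, we are left with

$$Y=X\beta+\varepsilon,\qquad \beta_j=\mu_h1\{J_h=j\}\ \ (j\in B_h),\qquad \|\beta\|^2=R,$$

where the $J_h$ are independent and uniform, and $s\le n$.

*Step 2: conditioning on the marginal regressions.* The vector $Y\sim N(0,VI)$ is independent of $J$. Put $y=\|Y\|$, and multiply $X$ on the left by an orthogonal matrix, determined by $Y$, whose first row is $Y^T/y$. Given $(Y,J)$, the resulting rows are independent normal vectors with covariance $\Sigma=I-\beta\beta^T/V$. The first row $z$ has mean $y\beta/V$. The other $n-1$ rows have mean zero and form a matrix $Z$.

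Condition also on $Y$, $z$ and the integers $\lfloor z_{J_h}\rfloor$, $h\le s$. Write $E_*$ for the resulting conditional expectation. Given $J$, the law of $Z$ is unchanged. Every $f\in\mathcal F_D$ is now a polynomial of degree at most $D$ in $Z$.

Let $B_h'=\{j\in B_h:\lfloor z_j\rfloor=\lfloor z_{J_h}\rfloor\}$. Let $\pi$ be the product law under which $J_h$ takes the value $j\in B_h'$ with probability $\pi_j\propto\exp(y\mu_hz_j/V)$, and put $\pi_j=0$ for other $j$. Since $\Sigma^{-1}=I+\beta\beta^T/\sigma^2$, the conditional law of $J$ has density $\varphi(S(J))/W$ with respect to $\pi$, where

$$S(J)=\sum_h\mu_hz_{J_h}-yR/V,\qquad \varphi(x)=e^{-x^2/(2\sigma^2)},\qquad W=E_\pi\varphi(S(J)).$$

Put $Q=1+\sum_j\pi_j^2$. We claim that, for some $a>0$ depending only on $\gamma$, with probability tending to one,

$$W\ge1/\Lambda,\qquad \mu^2Q\le n\mu^4Q\le M^{-a}. \tag{22}$$

Unconditionally $S(J)\sim N(0,R\sigma^2/V)$. Hence $E(1/W)=E\{1/\varphi(S(J))\}=\sqrt V/\sigma$, which gives the first bound.

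For the second, fix $\gamma<\gamma_1<\gamma_2<1$. With probability tending to one, $y\mu/V\le\gamma_1\sqrt{2L}$. Given such a $Y$, we have $|z_{J_h}|\le\gamma_2\sqrt{2L}$ except with probability $2e^{-(\gamma_2-\gamma_1)^2L}$. Given $J$, the other $N-1$ coordinates of $z$ in $B_h$ are independent standard normal variables, independent of $z_{J_h}$. Each then falls in the same unit interval as $z_{J_h}$ with probability at least $N^{-\gamma_2^2-o(1)}$.

Now $\max_{j\in B_h}\pi_j\le e^{\sqrt{2L}}/|B_h'|$, and $E\{1+\mathrm{Bin}(N-1,\vartheta)\}^{-1}\le(N\vartheta)^{-1}$. Thus $\sum_{j\in B_h}\pi_j^2$ has mean at most $N^{-2a_1}$ for some $a_1>0$. By Markov's inequality, $Q\le1+nN^{-a_1}$ with probability tending to one. Therefore

$$n\mu^4Q\le CL^2(n^{-1}+N^{-a_1}).$$

Since $L\le n^{1/3}$, $L\sim\log N$ and $n\mu^2\to\infty$, this proves (22). Assume (22) from now on.

*Step 3: reduction to cumulants.* We may write $\sqrt VZ/\sigma=G+H$. Here $G$ is standard Gaussian and independent of $(H,\beta)$. Given $\beta$, the rows of $H$ are independent $N(0,(RI-\beta\beta^T)/\sigma^2)$.

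Fix an index $i_0$. For a matrix variable $\theta$ of the same shape as $Z$, consider the power series

$$\Psi(\theta)=\sum_\alpha\Psi_\alpha\theta^\alpha=\frac{E_*\beta_{i_0}e^{\langle\theta,H\rangle}}{E_*e^{\langle\theta,H\rangle}}=\frac{E_*\beta_{i_0}e^{-\|\theta\beta\|^2/(2\sigma^2)}}{E_*e^{-\|\theta\beta\|^2/(2\sigma^2)}}.$$

The inequality of Schramm and Wein (2022) states that every scalar polynomial $f$ of degree at most $D$ satisfies

$$E_*\{f(G+H)-\beta_{i_0}\}^2\ge E_*\beta_{i_0}^2-\sum_{|\alpha|\le D}\alpha!\,\Psi_\alpha^2.$$

For completeness, put $\bar f(x)=E_*f(x+H)$. Taylor's formula gives $E_*\beta_{i_0}f(G+H)=\sum_\alpha\Psi_\alpha E\partial^\alpha\bar f(G)$. The Hermite expansion and Jensen's inequality give

$$\sum_\alpha\{E\partial^\alpha\bar f(G)\}^2/\alpha!=E\bar f(G)^2\le E_*f(G+H)^2.$$

The stated inequality follows by Cauchy–Schwarz.

The series $\Psi$ is even. Its part of degree $2k$ is

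$$\frac{(-2\sigma^2)^{-k}}{k!}\sum_{i_1,\dots,i_{2k}}\mathcal K(\mathbf i)\prod_{l=1}^k(\theta^T\theta)_{i_{2l-1}i_{2l}},$$

where $\mathbf i=(i_0,\dots,i_{2k})$, and $\mathcal K(\mathbf i)$ is the joint cumulant of $\beta_{i_0},\beta_{i_1}\beta_{i_2},\dots,\beta_{i_{2k-1}}\beta_{i_{2k}}$ under $E_*$.

For a form of degree $2k$ written as a sum over ordered tuples of variables, Cauchy–Schwarz bounds $\sum_{|\alpha|=2k}\alpha!\Psi_\alpha^2$ by $(2k)!$ times the sum of the squared coefficients. Here there are at most $n^k$ choices of rows, and $(2k)!\le4^k(k!)^2$. Summing over $i_0$, we obtain for every $f\in\mathcal F_D$,

$$E_*\|f-\beta\|^2\ge R-\sum_{0\le k\le D/2}(n/\sigma^4)^k\sum_{\mathbf i}\mathcal K(\mathbf i)^2. \tag{23}$$

*Step 4: bounding the cumulants.* Fix $\mathbf i$. Form a multigraph whose vertices are the blocks containing $i_0,\dots,i_{2k}$, with an edge between the blocks of $i_{2l-1}$ and $i_{2l}$ for each $l\le k$. Suppose it has $v$ vertices and $m$ components $\mathcal C_1,\dots,\mathcal C_m$. Then $v\le k+m$ and $m\le k+1$. We claim that, for an absolute constant $C_1$ and large $n$,

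$$|\mathcal K(\mathbf i)|\le\Lambda^{C_1(k+1)}\,\mu^{2k+1}\mu^{m-1}\prod_{j\in\{i_0,\dots,i_{2k}\}}\pi_j, \tag{24}$$

where the product is over distinct indices.

Let $\chi_0$ be the indicator that $\beta_{i_0}\ne0$, and $\chi_l$ the indicator that $\beta_{i_{2l-1}}\beta_{i_{2l}}\ne0$. Then $|\mathcal K(\mathbf i)|$ is at most $\mu^{2k+1}$ times the absolute joint cumulant of $\chi_0,\dots,\chi_k$. Let $J,J'$ be independent with law $\pi$. For $x\in[0,1]^m$, define

$$S_x=S(J')+\sum_{e=1}^mx_e\sum_{h\in\mathcal C_e}\mu_h(z_{J_h}-z_{J_h'}),$$

$$\Xi(x)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}\frac1W E_{\pi\otimes\pi}\Big[\varphi(S_x)\prod_{l\in I}\chi_l(J)\Big],$$

where $\mathcal P$ runs over the partitions of $\{0,\dots,k\}$.

At a vertex $x$ of the cube, $\varphi(S_x)/W$ is a probability density, and $\Xi(x)$ is the joint cumulant of the $\chi_l$ under that density. At $x=(1,\dots,1)$ it is the cumulant we need. If $m\ge2$ and some $x_e=0$, then the $\chi_l$ belonging to $\mathcal C_e$ are independent of the others, so $\Xi(x)=0$. Hence, for $m\ge2$,

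$$\Xi(1,\dots,1)=\int_{[0,1]^m}\partial_1\cdots\partial_m\Xi(x)\,dx.$$

To bound the integrand, we use the following facts.

- The sum of $(|\mathcal P|-1)!$ over all partitions is at most $(k+1)^{k+1}$.
- The derivatives can be assigned to the factors in at most $(k+1)^m$ ways.
- Each derivative brings out a factor of magnitude at most $(2k+1)\mu$, because $|z_{J_h}-z_{J_h'}|<1$.
- Since $\varphi$ is a normal characteristic function, $|\varphi^{(r)}|\le(\sqrt r/\sigma)^r$ for $r\ge1$.
- We have $W^{-|\mathcal P|}\le\Lambda^{k+1}$ by (22).
- The product $\prod_{I\in\mathcal P}E_\pi\prod_{l\in I}\chi_l$ is at most the product of the $\pi_j$ in (24).

As $k\le\Lambda/2$ and $\mu\le1$, these prove (24) for $m\ge2$. For $m=1$, the same bounds apply directly to $\Xi(1)$, without differentiation.

*Step 5: summation.* Group the tuples $\mathbf i$ according to which entries coincide and which share a block. There are at most $(2k+1)^{2(2k+1)}$ groups, and each determines $v$ and $m$. Within a group, the sum of $\prod_j\pi_j^2$ is at most $Q^v\le Q^{k+m}$. Indeed, the first index in each block contributes at most $Q$, and each further distinct index in that block contributes at most 1.

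Since $\mu^2Q\le1$, (24) gives, for an absolute constant $C_2$,

$$\sum_{\mathbf i}\mathcal K(\mathbf i)^2\le\Lambda^{C_2(k+1)}\mu^{4k+2}Q^{k+1}.$$

By (22), for large $n$ the sum subtracted in (23) is at most

$$\sum_{k\ge0}\big(\Lambda^{C_2+1}M^{-a}\big)^{k+1}.$$

This tends to zero if $c<a/(C_2+1)$. Thus, on an event of probability tending to one, the conditional error is at least $R-o(1)$, uniformly over $\mathcal F_D$. Since the error is nonnegative and $R$ is bounded, taking expectations completes the proof. ∎
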